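# Robust and Rate-Adaptive Estimation in Nonlinear and Limited-Dependent-Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider models in which the response is a known nondecreasing function of one unobserved error. They include nonlinear, Box–Cox, censored, interval, ordered, and binary regression. The errors are independent, with a common unknown distribution satisfying the Csörgő–Révész condition. The design is arbitrary, and an adversary alters an unknown number of responses. Given bounds on the regularity, location, and scale of the errors and a fine finite net $B_n$ of the parameter space, one estimator attains the two-point lower bound of the actual model, design, and error distribution. It loses a factor of order $\log|B_n|+\log n$ in sample size and a logarithmic factor in the amount of contamination. Not knowing the error distribution accounts only for the additive term $\log n$, and a power of $\log n$ is shown to be unavoidable in binary choice. In regular index models with clean data, the estimator can be made asymptotically equivalent to any prescribed $\sqrt n$-consistent estimator. No claim is made about fast computation.

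## 1 Introduction

The least trimmed squares estimator of Rousseeuw (1985) protects a regression fit against a large share of wrong observations. Čížek (2001) studied its asymptotic behavior in nonlinear regression. He intended this as a step towards limited-dependent-variable models, where the regression error is not observable even at the true parameter. Trimmed estimators for such models followed (Čížek (2008a, 2008b, 2012)), together with their limit distributions and breakdown properties.

These results do not say how accurately such a model can be estimated from a contaminated sample, and the answer depends on things the user does not know. In binary choice, the attainable rate moves from $n^{-1/2}$ to $n^{-1}$ as the noise decreases. In censored regression, it can beat $n^{-1/2}$ when the errors are bounded. For other designs, it is slower than $n^{-1/2}$ (Chamberlain (1986), Khan and Tamer (2010)). The right amount of trimming is unknown as well.

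The goal of this paper is one estimator that adapts to all these features in every model of the form

$$y_i^\circ=T_i(\beta^0,\varepsilon_i),\qquad i=1,\dots,n. \tag{1}$$

Here the known function $T_i(\beta,\cdot)$ is nondecreasing and incorporates the explanatory variables $x_i$. The errors are independent with an unknown distribution function $F^0$. I assume that $F^0$ satisfies the condition of Csörgő and Révész (1978) with a known constant, that bounds on its location and scale are known, and that a fine finite net $B_n$ of the parameter space is available. No symmetry or moments are needed. An adversary who has seen the sample replaces $m$ of the responses, and $m$ is unknown.

The main result is as follows. With high probability, the estimate cannot be told apart from $\beta^0$, even by the best test, in a sample that is smaller by a factor of order $\log|B_n|+\log n$ and more contaminated by a logarithmic factor (Theorems 1 and 2). For Lipschitz models with $d$ parameters and polynomially bounded ranges, the first factor is $d\log n$. The fit also keeps a positive overlap with the true model for any fraction of outliers below one half, once $n$ is large compared with that factor. Theorem 3 shows that adaptation to $F^0$ can cost at least $(\log n/\log\log n)^{1/2}$, even with only two parameter values. Theorem 4 shows that in regular index models the guarantees cost no asymptotic efficiency.

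The closest earlier results concern additive models. Compton and Valiant (2025) attain the two-point rate up to logarithms in the location model with errors from symmetric log-concave mixtures. They also prove that this is impossible for all symmetric unimodal errors, so some shape condition is needed. Wang and Gao (2026) remove the logarithms for symmetric log-concave errors. Kao, Xu, and Zhang (2024) and Compton and Schramm (2026) treat linear regression with symmetric errors. The $\rho$-estimators of Baraud, Birgé, and Sart (2017) and Baraud and Birgé (2018) are robust and very general, but with an unknown error density their bounds include the cost of estimating it. I know of no earlier result of this kind that covers discrete or transformed responses.

Several of my tools are standard:

- estimation by tests (Le Cam (1973), Birgé (2006), Chen, Gao, and Ren (2016)) and clipped tests (Huber (1965));
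- tests between convex sets and their unions (Goldenshluger, Juditsky, and Nemirovski (2015), Juditsky and Nemirovski (2018));
- the modulus of continuity (Donoho and Liu (1991)) and the selection rule of Lepskii (1990).

The new step is that $F^0$ needs to be known only up to a smooth distortion $F\mapsto\Lambda\circ F$, a transformation familiar from Lehmann (1953). Distortions commute with every $T_i$ and form a convex set. By Hardy's inequality, they change Hellinger distances only by a bounded factor; a related operator appears in Efron and Johnstone (1990). Finally, up to distortion and a negligible error, there are only polynomially many error distributions.

Section 2 defines the estimator. Section 3 gives the assumptions (Section 3.1), the error bound (Section 3.2), the lower bounds (Section 3.3), explicit rates (Section 3.4), and the limit distribution (Section 3.5). The auxiliary results are proved in the Appendix.

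## 2 Definition of the minimum trimming estimator

Throughout, $n\ge3$, $L\ge1$, $\rho\ge2$, and $\delta\in(0,1)$ are given. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 2.1 Models monotone in the error

Let $\beta\in B\subset\mathbb R^d$. The *index models* $T_i(\beta,t)=\tau_i(h(x_i,\beta)+t)$ are special cases of (1):

- $\tau_i(y)=y$ gives nonlinear regression;
- $\tau_i(y)=\max(c_i,y)$ gives censored regression;
- $\tau_i(y)=I(y>0)$ gives binary choice;
- step functions $\tau_i$ give interval data.

Model (1) also contains parametric heteroscedasticity, ordered choice with unknown cut points, and the Box–Cox model $T_i=(1+\lambda(h(x_i,\gamma)+t))_+^{1/\lambda}$ with $\beta=(\lambda,\gamma)$. Responses may take the values $\pm\infty$.

A distribution and its distribution function share one symbol, and $P\varphi=\int\varphi\,dP$. Let $Q_i(\beta,F)$ be the distribution of $T_i(\beta,\varepsilon)$ for $\varepsilon\sim F$. Bold letters denote $n$-tuples, such as $\mathbf Q(\beta,F)=(Q_i(\beta,F))_{i\le n}$. For distributions with densities $p,q$ with respect to a common measure, put

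$$V(P,Q)=\frac12\int|p-q|,\qquad \Delta(P,Q)=\int\frac{(p-q)^2}{p+q}.$$

For tuples, $V$ and $\Delta$ are summed over $i$. Both decrease under measurable maps of the observation. Moreover, $\Delta\le2V$, and $\Delta$ lies between $\int(\sqrt p-\sqrt q)^2$ and twice this quantity.

### 2.2 Error distributions and their distortions

Let $\mathcal F_L$ consist of the continuous distribution functions $F$ that have a positive, locally Lipschitz density $f$ on $\{0<F<1\}$ and for which

$$s_F=F(1-F)/f$$

is $L$-Lipschitz there. Since $s_F'=1-2F-F(1-F)f'/f^2$, this is the Csörgő–Révész condition.

Put $\Pi(v)=1/(1+e^{-v})$ and $\xi_F(v)=F^{-1}(\Pi(v))$. Then $\xi_F'=s_F\circ\xi_F$, so $F\in\mathcal F_L$ means that $\log\xi_F'$ is $L$-Lipschitz on $\mathbb R$. The median is $\mu_F=\xi_F(0)$, and I call $\sigma_F=\xi_F'(0)=1/(4f(\mu_F))$ the scale. Let

$$\mathcal F_{L,\rho}=\{F\in\mathcal F_L:\ |\mu_F|\le\rho,\ \rho^{-1}\le\sigma_F\le\rho\}.$$

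***Remark* 1** *Every log-concave distribution belongs to $\mathcal F_1$. Indeed, $F/f$ increases and $(1-F)/f$ decreases, which gives $-F\le s_F'\le1-F$. Every Student, Pareto, gamma, or beta distribution and every finite normal mixture belongs to some $\mathcal F_L$.*

For $\kappa\ge1$, let $\mathcal D_\kappa$ be the set of increasing bijections $\Lambda$ of $[0,1]$ whose derivative is locally Lipschitz on $(0,1)$ and satisfies

$$\kappa^{-1}\le\Lambda'\le\kappa,\qquad u(1-u)|\Lambda''(u)|\le\kappa L\quad\text{a.e.}$$

This set is convex. I write $\Lambda P$ for the distribution with distribution function $\Lambda\circ P$, and $\Lambda\mathbf P=(\Lambda P_i)_i$. For continuous $F$, the value of $Q_i(\beta,F)$ at $y$ is $F(\sup\{t:T_i(\beta,t)\le y\})$. Hence

$$\mathbf Q(\beta,\Lambda F)=\Lambda\mathbf Q(\beta,F). \tag{2}$$

**Lemma 1** *There are an absolute constant $\kappa_0$ and a finite set $\mathcal G\subset\mathcal F_{L,\rho}$ with $\log|\mathcal G|\le C(L\log n+\log\rho)$ that have the following property. For each $F\in\mathcal F_{L,\rho}$, there are $\tilde F\in\mathcal G$ and $\Lambda\in\mathcal D_{\kappa_0}$ with $V(F,\Lambda\tilde F)\le1/n$.*

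Proof: See Appendix A.1. □

### 2.3 Definition of the estimator

Let $B_n\subset B$ be finite. A *candidate* is a pair $j=(\beta_j,F_j)\in B_n\times\mathcal G$. It represents the convex set

$$\mathcal M_j=\{\Lambda\mathbf Q(\beta_j,F_j):\Lambda\in\mathcal D_{\kappa_0}\}.$$

With $N=|B_n||\mathcal G|$, put

$$A=2\log\frac{N^2(n+1)}{\delta}+144\ \le\ C\Big(\log|B_n|+L\log n+\log\frac\rho\delta\Big). \tag{3}$$

Consider tuples $\varphi=(\varphi_i)$ of Borel functions with $\|\varphi\|=\max_i\sup|\varphi_i|\le1$. For a *trimming level* $l\in\{0,\dots,n\}$, define

$$\Gamma_l(\varphi;\mathbf P,\mathbf Q)=\sum_{i=1}^n\big[(P_i-Q_i)\varphi_i-(P_i+Q_i)\varphi_i^2\big]-4l\|\varphi\|.$$

For each unordered pair of distinct candidates and each $l$, choose $\varphi^{jkl}$ that maximizes $\inf_{\mathbf P\in\mathcal M_j,\mathbf Q\in\mathcal M_k}\Gamma_l(\varphi;\mathbf P,\mathbf Q)$ up to an error of 1. Put $\varphi^{kjl}=-\varphi^{jkl}$. These choices do not involve the responses. The evidence against $j$ in a sample $y$ is

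$$S_{jkl}(y)=\inf_{\mathbf P\in\mathcal M_j}\sum_iP_i\big(\varphi_i^{jkl}-(\varphi_i^{jkl})^2\big)-\sum_i\varphi_i^{jkl}(y_i).$$

Candidate $j$ *passes at level* $l$ if

$$S_{jkl}(y)\le A+2l\|\varphi^{jkl}\|\qquad\text{for all }k\ne j.$$

The last term bounds what $l$ wrong responses can contribute. Let $t(j)\in\{0,\dots,n+1\}$ be the least number such that $j$ passes at all levels $l$ with $t(j)\le l\le n$.

The *minimum trimming estimator* $\hat\beta$ is $\beta_j$ for a candidate minimizing $t(j)$. Among the minimizers, I take one with $\beta_j$ closest to a preliminary estimate $\tilde\beta\in B$. This estimate is arbitrary and matters only in Section 3.5.

## 3 Accuracy and optimality of the estimator

### 3.1 Assumptions

The assumptions concern the data (D) and the model (H).

**Assumptions D.**

**D1** The design is fixed. The errors $\varepsilon_i$ are independent with distribution $F^0\in\mathcal F_{L,\rho}$.

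**D2** The observed vector $y$ differs from $y^\circ$ in at most $m\le n$ coordinates. The positions and values of the changes may depend on everything.

***Remark* 2** *A random design independent of the errors is handled by conditioning. Bad leverage points are allowed, provided that their explanatory variables are not chosen after seeing the errors.*

**Assumptions H.**

**H1** Each $T_i(\beta,\cdot)$ is nondecreasing.

**H2** There is $\beta^*\in B_n$ with $V(\mathbf Q(\beta^0,F^0),\mathbf Q(\beta^*,F^0))\le1$.

Only H1 and H2 are used in the main theorem. The next condition is a convenient way to verify H2.

**H3** The set $B$ lies in the ball of radius $\rho$, and $T_i(\beta,t)=\tau_i(T_i^*(\beta,t))$ with $\tau_i$ and $T_i^*(\beta,\cdot)$ nondecreasing. On an open interval $Y$, there are continuously differentiable functions $r_i(\beta,\cdot)$ with $r_i'>0$ and $T_i^*(\beta,r_i(\beta,y))=y$. For $y\in Y$ and $\beta,\beta'\in B$,

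$$|r_i(\beta,y)-r_i(\beta',y)|+|\log r_i'(\beta,y)-\log r_i'(\beta',y)|\le\rho\|\beta-\beta'\|.$$

Finally, $\sum_i\Pr(T_i^*(\beta^0,\varepsilon_i)\notin Y)\le1/2$.

***Remark* 3** *For index models with bounded $B$ and $\rho$-Lipschitz $h(x_i,\cdot)$, take $Y=\mathbb R$ and $r_i=y-h(x_i,\beta)$. For the Box–Cox model with bounded $\lambda$, take $Y=(1/R,R)$, with $R$ large enough for the last condition, and let $\rho$ be at least a suitable power of $R$. Taking $\rho$ to be a power of $n$ does not change the order of the bounds.*

**Proposition 1** *Let D1 and H3 hold, and put $\eta_n=(12Ln\rho^2)^{-1}(8en)^{-L}$. A maximal $\eta_n$-separated subset $B_n$ of $B$ satisfies H2, and then $A\le CA_n$, where*

$$A_n=d(L\log n+\log\rho)+\log(1/\delta).$$

Proof: See Appendix A.1. □

### 3.2 The error bound

Two models are hard to distinguish if their difference has two parts, one hidden by sampling noise and one that contamination can remove. I call $\mathbf P$ and $\mathbf Q$ *$(a,m)$-close* if there are functions $u_i,v_i\ge0$ with

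$$|p_i-q_i|\le u_i+v_i,\qquad\sum_i\int\frac{u_i^2}{p_i+q_i}\le a,\qquad\sum_i\int v_i\le m.$$

In particular, $(a,0)$-closeness means $\Delta(\mathbf P,\mathbf Q)\le a$. Write $m^*=m\log(e+n/m)$ and $0^*=0$.

**Theorem 1** *Let Assumptions D, H1, and H2 hold, and put $\mathbf P=\mathbf Q(\beta^0,F^0)$. There are an absolute constant $C_1$ and an event of probability at least $1-\delta$ on which the following holds for all $m$ and all alterations of at most $m$ responses. For some $G\in\mathcal F_{C_1L}$, the tuple $\hat{\mathbf Q}=\mathbf Q(\hat\beta,G)$ has these properties:*

1. *$\mathbf P$ and $\hat{\mathbf Q}$ are $(C_1L^2A,\ C_1Lm^*)$-close;*
2. *$\Delta(\mathbf P,\hat{\mathbf Q})\le C_1L^2(A+m)$;*
3. *$\sum_{i\in I}\sup_y|P_i(y)-\hat Q_i(y)|\le C_1\big(\sqrt{|I|A}+m\big)$ for every $I\subset\{1,\dots,n\}$;*
4. *$\sum_i\big(1-V(P_i,\hat Q_i)\big)\ge C_1^{-1}\big(n-2m-C_1\sqrt{nA}\big)$.*

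The distribution $G$ is not an output of the procedure. The theorem says that $\hat\beta$, combined with some regular error distribution, reproduces the true model, although $F^0$ itself cannot in general be estimated this accurately. Parts 2 and 3 have no logarithmic loss in $m$. Part 4 is the counterpart of a breakdown point of one half.

#### 3.2.1 Auxiliary lemmas

The first three lemmas describe distortions and closeness.

**Lemma 2** *For each $\kappa$, there is $\kappa'$ depending only on $\kappa$ such that, for $\Lambda,\Lambda_1\in\mathcal D_\kappa$ and $F\in\mathcal F_L$, we have $\Lambda^{-1},\Lambda\circ\Lambda_1\in\mathcal D_{\kappa'}$ and $\Lambda F\in\mathcal F_{\kappa'L}$.*

**Lemma 3** *If $\Delta(\mathbf P,\mathbf R)\le a'$ and $\mathbf R,\mathbf Q$ are $(a,m)$-close, then $\mathbf P,\mathbf Q$ are $(6a+6a',m)$-close. In particular, $\Delta(\mathbf P,\mathbf Q)\le6\Delta(\mathbf P,\mathbf R)+6\Delta(\mathbf R,\mathbf Q)$.*

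**Lemma 4** *Let $\Lambda\in\mathcal D_\kappa$. If $\mathbf P,\mathbf Q$ are $(a,m)$-close, then $\Lambda\mathbf P,\Lambda\mathbf Q$ are $(C_\kappa L^2a,\ C_\kappa Lm^*)$-close, where $C_\kappa$ depends only on $\kappa$. Moreover, for any distributions $P,Q$,*

$$1-V(\Lambda P,\Lambda Q)\ge\kappa^{-1}(1-V(P,Q)).$$

The next two lemmas say that good candidates pass and that passing candidates are close to each other.

**Lemma 5** *Let $y_i^\circ\sim P_i$ be independent. With probability at least $1-\delta$, the following holds for all $m$ and all $y$ satisfying D2. Every candidate with $\inf_{\mathbf R\in\mathcal M_j}\Delta(\mathbf P,\mathbf R)\le A/36$ has $t(j)\le m$.*

**Lemma 6** *If $j$ and $k$ both pass at level $m$, then some $\mathbf R_1\in\mathcal M_j$ and $\mathbf R_2\in\mathcal M_k$ are $(12A,4m)$-close and satisfy*

$$\Delta(\mathbf R_1,\mathbf R_2)\le24A+8m,\qquad V(\mathbf R_1,\mathbf R_2)\le2m+3\sqrt{nA}.$$

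Proofs: See Appendices A.1 and A.2. □

#### 3.2.2 Proof of the error bound

Take $\beta^*$ from H2. Apply Lemma 1 to $F^0$ to obtain $\tilde F$ and $\Lambda_0$. Put $j_0=(\beta^*,\tilde F)$ and $\mathbf R_0=\Lambda_0\mathbf Q(\beta^*,\tilde F)\in\mathcal M_{j_0}$. By (2),

$$V(\mathbf P,\mathbf R_0)\le2,\qquad\Delta(\mathbf P,\mathbf R_0)\le4\le A/36. \tag{4}$$

On the event of Lemma 5, $t(j_0)\le m$. Hence the selected candidate $(\hat\beta,\hat F)$ also has $t\le m$, and both pass at level $m$. Lemma 6 provides

$$\mathbf R_1=\Lambda_1\mathbf Q(\beta^*,\tilde F),\qquad\mathbf R_2=\Lambda_2\mathbf Q(\hat\beta,\hat F),\qquad\Lambda_1,\Lambda_2\in\mathcal D_{\kappa_0}.$$

The tuple $\mathbf R_1$ need not be near the truth, because it carries the wrong distortion. I correct this by applying $\Psi=\Lambda_0\circ\Lambda_1^{-1}$ to both tuples. By Lemma 2, $\Psi\in\mathcal D_{\kappa_1}$ for an absolute $\kappa_1$, and $G=\Psi\Lambda_2\hat F\in\mathcal F_{CL}$. By (2),

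$$\Psi\mathbf R_1=\mathbf R_0,\qquad\Psi\mathbf R_2=\mathbf Q(\hat\beta,G)=\hat{\mathbf Q}.$$

Lemma 4 shows that $\mathbf R_0$ and $\hat{\mathbf Q}$ are $(CL^2A,CLm^*)$-close. Lemma 3 and (4) then give part 1. The same argument, started from $(24A+8m,0)$-closeness, gives part 2.

For part 3, the Cauchy–Schwarz inequality and $(12A,4m)$-closeness yield

$$\sum_{i\in I}V(R_{1i},R_{2i})\le\tfrac12\sqrt{24|I|A}+2m.$$

The uniform distance between distribution functions is at most $V$, and $\Psi$ is $\kappa_1$-Lipschitz. Together with (4), this proves part 3.

Finally, Lemmas 4 and 6 and (4) give

$$n-V(\mathbf P,\hat{\mathbf Q})\ge\kappa_1^{-1}\big(n-2m-3\sqrt{nA}\big)-2,$$

which implies part 4. □

### 3.3 Optimality

Let $\ell$ be any pseudometric on $B$, for example the error in one coefficient. Define the modulus at the true model by

$$\omega(a,m)=\sup\big\{\ell(\beta^0,\beta):\ \beta\in B,\ G\in\mathcal F_{C_1L},\ \mathbf Q(\beta^0,F^0)\text{ and }\mathbf Q(\beta,G)\text{ are }(a,m)\text{-close}\big\}.$$

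**Theorem 2** *Let Assumptions D, H1, and H2 hold.*

1. *With probability at least $1-\delta$, simultaneously for all $\ell$,*
$$\ell(\beta^0,\hat\beta)\le\omega(C_1L^2A,\ C_1Lm^*).$$
2. *Let $a\ge1/4$, $m\ge0$, and $w<\omega(a,m)$. There is an alternative $(\beta,G)\in B\times\mathcal F_{C_1L}$, and there are ways of contaminating the responses independently under $(\beta^0,F^0)$ and under $(\beta,G)$, each altering at most $m$ responses on average, with the following property. If each observation is available independently with probability $1/(4a)$, then every estimator has $\ell$-error at least $w/2$ with probability at least $1/4$ under one of the two models.*

Part 2 applies even to estimators that know the two models. For $a=1/4$, it concerns the full sample.

Proof: Part 1 restates part 1 of Theorem 1.

For part 2, choose $(\beta,G)$ with $\ell(\beta^0,\beta)>w$ for which the two tuples are $(a,m)$-close. Fix $i$ and drop the index. Write $p-q=u'+v'$ with $|u'|\le u$ and $|v'|\le v$. Put

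$$r=\frac{p+q}2,\qquad t=\int v'=-\int u',\qquad\tilde u=u'+tr,\qquad\tilde v=v'-tr.$$

Then $\int\tilde u^2/r=\int u'^2/r-t^2$ and $\lambda:=\int\tilde v_+=\int\tilde v_-\le\int v$. The densities

$$p'=\frac{p+\tilde v_-}{1+\lambda},\qquad q'=\frac{q+\tilde v_+}{1+\lambda}$$

arise from $p$ and $q$ by contamination with probability at most $\lambda$. Since $p'-q'=\tilde u/(1+\lambda)$, we have $\Delta(P',Q')\le\int u^2/(p+q)$.

Thinning multiplies $\Delta$ by $1/(4a)$, so its sum over $i$ becomes at most $1/4$. The squared Hellinger distance is subadditive over products, so the two sample distributions are within total variation $1/2$. Every test between them therefore errs with probability at least $1/4$ under one of them. An estimator with error below $w/2$ identifies the model, which proves the claim. □

In the symmetric log-concave location model, adaptation costs only a constant (Wang and Gao (2026)). The next theorem shows that this fails in the present setting.

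**Theorem 3** *For every large $n$, there is a binary-choice model with $B=\{0,1\}$ that has the following property. For every estimator $\check\beta$, there are $\beta^0\in B$ and $F^0\in\mathcal F_{1,2}$ such that, without contamination and with probability at least $1/3$,*

$$\inf_G\Delta\big(\mathbf Q(\beta^0,F^0),\mathbf Q(\check\beta,G)\big)\ge c\sqrt{\frac{\log n}{\log\log n}}.$$

*The infimum is over all distributions $G$.*

If $F^0$ is known, the likelihood ratio test keeps this loss bounded in probability. Theorem 1 bounds it by $C\log n$ for fixed $\delta$.

Proof: *Error distributions.* Put $M=\lfloor\log n/(12\log\log n)\rfloor$, $R=\sqrt M$, $r=\log R$, and $c_k=6rk$ for $k\le2M$. Then $c_k\le\frac12\log n$.

For $S\subset\{1,\dots,2M\}$, define $F_S$ through $\xi=\xi_{F_S}$ as follows. Let $\xi(0)=0$, and let $\xi'=1$ except on the blocks $[c_k-3r,c_k+3r]$ with $k\in S$. On these blocks,

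$$\log\xi'(c_k+w)=-(r-|w|)_++\alpha\big(r-\big||w|-2r\big|\big)_+.$$

Choose $\alpha\in[0,1]$ such that $\int_0^{3r}\xi'(c_k+w)\,dw=3r$. This is possible because the integral is below $3r$ at $\alpha=0$ and equals $2e^r-1-e^{-r}>3r$ at $\alpha=1$. Then $F_S\in\mathcal F_{1,2}$ and $F_S(c_k)=\Pi(c_k)$ for all $k$ and $S$.

*Design.* Put $\nu=\lfloor n/(4M)\rfloor$, $\pi_k=1-\Pi(c_k)$, $\theta_k=(\nu\pi_k)^{-1/2}$, and $c_0=1/20$. Note that $\max_k\theta_k\to0$. Each response indicates whether the error exceeds a threshold. For each $k$, there are two groups of $\nu$ observations:

- the first has threshold $c_k$;
- the second has threshold $c_k+c_0\theta_k/R$ if $k\equiv\beta\pmod2$, and $c_k$ otherwise.

The remaining observations have threshold 0.

At a shifted threshold, $F_S$ equals $\Pi(c_k+w)$. Here $w=c_0\theta_k/R$ if $k\notin S$, and $w=\log(1+c_0\theta_k)$ if $k\in S$. The success probability is therefore $\pi_k(1-\gamma)$ with $w/4\le\gamma\le w$. The $\chi^2$-divergence of such a group from an unshifted group is at most $\exp(2\gamma^2/\theta_k^2)-1$. This is at most $4c_0^2/M$ for $k\notin S$ and $4c_0^2$ for $k\in S$.

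*Indistinguishability.* Given $\beta$, let each $k\equiv\beta\pmod 2$ enter $S$ independently with probability $1/R$. The mixture law of one shifted group has $\chi^2$-divergence at most

$$8c_0^2/M+8c_0^2/R^2=16c_0^2/M.$$

The groups are independent. Hence the whole mixture has divergence at most $e^{16c_0^2}-1$ from the law with no shifts, and is within total variation $1/8$ of it. This reference law is the same for both values of $\beta$. Thus $\check\beta$ errs with probability at least $3/8$ under one of the two mixtures. Since $\Pr(|S|<R/2)\to0$, it errs with probability at least $1/3$ under some $(\beta^0,F_S)$ from the support of that mixture with $|S|\ge R/2$.

*Loss.* If $\check\beta\ne\beta^0$ and $k\in S$, the two groups of block $k$ have the same law under $(\check\beta,G)$. Under the truth, their $\Delta$-distance is at least $\nu\pi_k\gamma^2/2\ge c$. By Lemma 3, the loss is at least $c|S|\ge c'\sqrt M$. □

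### 3.4 Rates in binary-choice and censored models

I now turn Theorem 1 into explicit rates, using the net from Proposition 1. Write $\sigma=\sigma_{F^0}$ and $\mu=\mu_{F^0}$.

For $|t-\mu|\le\sigma/(2L)$, we have $\sigma/2\le s_{F^0}(t)\le3\sigma/2$. The logit of $F^0$ has derivative $1/s_{F^0}$, so it stays in $[-1,1]$ on this interval. Therefore

$$f^0(t)\ge\frac1{8\sigma}\qquad\text{for }|t-\mu|\le\frac\sigma{2L}. \tag{5}$$

**Corollary 1** *Let $y_i^\circ=I(x_i^T\beta^0+\varepsilon_i>0)$, where $B$ is the unit sphere in $\mathbb R^d$, $d\ge2$. Let Assumptions D hold conditionally on the design, with $\mu=0$ and $\sigma\le1$. Let the $x_i$ be independent and identically distributed with $\Pr(\|x_i\|>\rho)\le\delta/n$. Assume that $(x_i^Te_1,x_i^Te_2)$ has a density of at least $c_0$ on $[-1,1]^2$ for all orthonormal $e_1,e_2$. Then, with probability at least $1-3\delta$,*

$$\|\hat\beta-\beta^0\|\le C(L,c_0)\left(\sqrt{\frac{\sigma A_n}n}+\frac{A_n+m}n\right).$$

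For $m=0$, fixed $L$, and $\rho,1/\delta$ polynomial in $n$, this matches up to logarithms the optimal rate for logistic regression with normal design and a *known* link (Hsu and Mazumdar (2024)).

Proof: In this proof, constants depend on $L$ and $c_0$. I use the relative deviation inequality of Vapnik (see Anthony and Shawe-Taylor (1993)). For a class of sets with shatter coefficient $\mathcal S$ and empirical measure $P_n$, it states that

$$\Pr\Big(\sup_E\,(P(E)-P_n(E))/\sqrt{P(E)}>t\Big)\le4\mathcal S(2n)e^{-nt^2/4}.$$

Hence, with probability $1-\delta$, every intersection of six half-spaces with probability at least $CA_n/n$ contains at least half its expected number of design points. Work on this event, on $\{\max_i\|x_i\|\le\rho\}$, and on the event of Theorem 1. Put $r=\|\hat\beta-\beta^0\|$. We may assume that $r\ge CA_n/n$ for a large $C$.

Choose orthonormal $e_1,e_2$ and $a\in[0,1]$ such that $\beta^0=ae_1+\frac r2e_2$ and $\hat\beta=ae_1-\frac r2e_2$. Put $U=x^Te_1$, $W=x^Te_2$, and $w=\sigma/(4L)$. For each $b\in\frac r2\mathbb Z$ with $|b|\le w$, define

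$$E_b^\pm=\{|U|\le1,\ |aU-b|\le r/8,\ 1/2\le\pm W\le1\}.$$

These sets are disjoint, and there are at least $\max(1,2w/r)$ values of $b$. Each set has probability at least $c_0r/8$; for $b\ne0$, note that $r\le1/2$ and $a\ge0.9$. On $E_b^+$, we have $x^T\beta^0\ge b+r/8$ and $x^T\hat\beta\le b$. On $E_b^-$, we have $x^T\beta^0\le b-r/8$ and $x^T\hat\beta\ge b$.

The true and fitted success probabilities are the nondecreasing functions $1-F^0(-s)$ and $1-G(-s)$ of their respective indices. Compare these two functions at $s=b$. By (5), the true and fitted probabilities differ by at least $c\min(1,r/\sigma)$ throughout $E_b^+$ or throughout $E_b^-$. So this difference occurs on a set $I$ of at least $cn\max(r,\sigma)$ observations. Part 3 of Theorem 1 gives

$$\min(1,r/\sigma)\le C\left(\sqrt{\frac{A_n}{n\max(r,\sigma)}}+\frac m{n\max(r,\sigma)}\right).$$

The cases $r\le\sigma$ and $r>\sigma$ yield the claim. □

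**Corollary 2** *Let $y_i^\circ=\max(c_i,h(x_i,\beta^0)+\varepsilon_i)$ with known $c_i\in[-\infty,\infty)$, and let Assumptions D and H3 hold. Let $I$ be the set of observations that are censored with probability at most $1/4$, and put $D_i=h(x_i,\hat\beta)-h(x_i,\beta^0)$. With probability at least $1-\delta$,*

$$\min_a\sum_{i\in I}\min\Big(\frac{|D_i-a|}\sigma,1\Big)\le CL\big(\sqrt{|I|A_n}+m\big).$$

*If $F^0$ has a finite right endpoint $\bar t$ and $1-F^0(\bar t-t)\ge c_0t^\alpha$ for $0<t\le1$, then also*

$$\min_a\sum_{i\in I}\min(|D_i-a|,1)^\alpha\le CL^2(A_n+m)/c_0.$$

The constant $a$ is needed because the location of the errors is unrestricted. For $\alpha<2$ and clean data, the second bound beats the rate $n^{-1/2}$.

Proof: Write $\hat h_i=h(x_i,\hat\beta)$. For $t\ge c_i-\hat h_i$, the event $\{y_i>\hat h_i+t\}$ has probability $1-F^0(t+D_i)$ under $P_i$ and $1-G(t)$ under $\hat Q_i$.

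Put $a=\mu-\mu_G$ and let $i\in I$. If $\mu_G\ge c_i-\hat h_i$, take $t=\mu_G$. By (5), the two probabilities differ by at least $\min(|D_i-a|/\sigma,1)/(16L)$. Otherwise, they differ by at least $1/4$ at $t=c_i-\hat h_i$. Part 3 of Theorem 1 gives the first bound.

For the second bound, take $i,k\in I$ with $D_i\ge D_k$, and put $t=\max(\bar t-D_i,\ c_k-\hat h_k)$. This $t$ is admissible for both observations. The event has true probability 0 for $i$ and at least $\frac34c_0\min(D_i-D_k,1)^\alpha$ for $k$, while its two fitted probabilities are equal. By Lemma 3,

$$c_0\min(|D_i-D_k|,1)^\alpha\le8\big(\Delta(P_i,\hat Q_i)+\Delta(P_k,\hat Q_k)\big).$$

This inequality is symmetric in $i$ and $k$. Fix $k\in I$ with the smallest $\Delta(P_k,\hat Q_k)$, sum over $i\in I$, and use part 2 of Theorem 1. □

### 3.5 Asymptotic normality

The bounds above contain logarithms. On clean data from a regular model, the preliminary estimate removes them.

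**Theorem 4** *For each $n$, let D1 and H3 hold with $m=0$ and the net from Proposition 1, and let $\delta=\delta_n\to0$. Let $\tilde\beta^\circ$ be a point of $B_n$ nearest to $\tilde\beta$. If*

$$\Delta\big(\mathbf Q(\beta^0,F^0),\mathbf Q(\tilde\beta^\circ,F^0)\big)=o_p(\log n), \tag{6}$$

*then $\Pr(\|\hat\beta-\tilde\beta\|\le1/n)\to1$.*

*Condition (6) holds in an index model if $F^0$ is fixed with finite Fisher information $\mathcal I$, if $\sum_i(h(x_i,\beta)-h(x_i,\beta^0))^2\le C_0n\|\beta-\beta^0\|^2$ on $B$ for a fixed $C_0$, and if $\sqrt n(\tilde\beta-\beta^0)=\mathcal O_p(1)$.*

In that case, $\hat\beta$ has the same limit distribution as $\tilde\beta$. One may take for $\tilde\beta$ nonlinear least squares or the efficient estimator of Klein and Spady (1993), under their respective conditions. Theorem 1 holds whatever $\tilde\beta$ does.

Proof: Take $\tilde F$ and $\Lambda_0$ as in Section 3.2.2, and let $j=(\tilde\beta^\circ,\tilde F)$. By Lemma 3 and (6),

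$$\Delta\big(\mathbf P,\Lambda_0\mathbf Q(\tilde\beta^\circ,\tilde F)\big)\le o_p(\log n)+12.$$

Since $A\ge2\log n$, this is at most $A/36$ with probability tending to one. Lemma 5 holds for all candidates at once, so $t(j)=0$ with probability tending to one. The tie-breaking rule then gives $\|\hat\beta-\tilde\beta\|\le\|\tilde\beta^\circ-\tilde\beta\|\le\eta_n\le1/n$.

The last assertion follows from $\Delta(F^0,F^0(\cdot-D))\le\mathcal ID^2/2$. □

## 4 Conclusion

For models monotone in one error term, a single estimator adapts to the design, to the unknown Csörgő–Révész error distribution, and to the number of wrong responses. It matches the two-point bound up to the factors in Theorem 2, and in regular index models it can retain full efficiency.

Three questions remain open. First, the price of adaptation is located only between $(\log n/\log\log n)^{1/2}$ and $\log n$. Second, truncated samples and models with several error terms are not covered, because (2) fails for them. Third, the estimator compares $N$ candidates by convex optimization, and $N$ is exponential in $d$, so a practical algorithm is still needed.

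## A Proofs of lemmas and auxiliary propositions

### A.1 Error distributions and distortions

**Proof of Lemma 1.** Put $K=\lceil L(\log n+2)\rceil$ and $v_k=k/L$. The *type* of $F$, with $\xi=\xi_F$, is the sequence

$$a_k=\lfloor\log\xi'(v_k)\rfloor,\qquad b_k=\lfloor2Le^{-a_k}\xi(v_k)\rfloor,\qquad|k|\le K.$$

There are at most $CL\rho^3$ values of $(a_0,b_0)$. Moreover, $|a_{k\pm1}-a_k|\le1$ and $|\xi(v_{k\pm1})-\xi(v_k)|\le e^{a_k+2}/L$. So each pair $(a_k,b_k)$ leaves at most $C$ values for a neighboring pair. Let $\mathcal G$ contain one distribution of each type occurring in $\mathcal F_{L,\rho}$. Its size is as claimed.

Let $F$ and $\tilde F$ have the same type, with functions $\xi$ and $\tilde\xi$. Then

$$|\xi(v_k)-\tilde\xi(v_k)|\le\frac{\xi'(v_k)}{2L}\le|\xi(v_{k\pm1})-\xi(v_k)|.$$

Hence $g=\xi^{-1}\circ\tilde\xi$ is defined on $[-v_K,v_K]$, with $|g(v_k)-v_k|\le1/L$ and $|g(v)-v|\le2/L$. From

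$$\log g'=\log\tilde\xi'-(\log\xi')\circ g$$

we get $|\log g'|\le4$, and then that $\log g'$ is $(1+e^4)L$-Lipschitz.

Extend $g$ to $\mathbb R$ by letting $\log g'$ go linearly to zero over a length $1/L$ at each end and stay zero afterwards. The last two properties persist, and $|g(v)-v|\le C$.

Put $\Lambda=\Pi\circ g\circ\Pi^{-1}$. Then

$$\log\Lambda'(\Pi(v))=\log\Pi'(g(v))-\log\Pi'(v)+\log g'(v).$$

Since $\log\Pi'$ is 1-Lipschitz, this function of $v$ is bounded by $C$ and is $CL$-Lipschitz. As $\Pi'=\Pi(1-\Pi)$, it follows that $\Lambda\in\mathcal D_{\kappa_0}$ for an absolute $\kappa_0$.

Finally, $\Lambda\tilde F=F$ on $[\tilde\xi(-v_K),\tilde\xi(v_K)]$. Both distributions have mass at most $2e^{-(v_K-1)}\le1/n$ outside this interval. □

**Proof of Proposition 1.** Put $\xi=\xi_{F^0}$, $v_0=\log(8n)$, and $s_0=\rho^{-1}(8en)^{-L}$. For $|v|\le v_0+1$, we have $\xi'(v)\ge s_0$. Let $J=[\xi(-v_0),\xi(v_0)]$, so that $F^0(J)\ge1-1/(4n)$. Within distance $s_0$ of $J$,

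$$|(\log f^0)'|\le(L+1)/s_{F^0}\le(L+1)/s_0.$$

Choose $\beta^*\in B_n$ with $\|\beta^*-\beta^0\|\le\eta_n$. Then $\rho\eta_n=s_0/(12Ln)$. On $Y$, the variable $T_i^*(\beta,\varepsilon_i)$ has density $f^0(r_i(\beta,y))r_i'(\beta,y)$. Where $r_i(\beta^0,y)\in J$, the ratio of this density at $\beta^*$ to the density at $\beta^0$ is at least

$$\exp\big(-\rho\eta_n(1+(L+1)/s_0)\big)\ge1-1/(4n).$$

So the two laws are within total variation $\Pr(T_i^*(\beta^0,\varepsilon_i)\notin Y)+1/(2n)$. Applying $\tau_i$ and summing over $i$ gives H2. The bound on $A$ follows from (3) and $|B_n|\le(1+2\rho/\eta_n)^d$. □

**Proof of Lemma 2.** The ratio $\Lambda(u)(1-\Lambda(u))/(u(1-u))$ lies in $[\kappa^{-2},\kappa^2]$. Combine this with the identities

$$(\Lambda^{-1})''\circ\Lambda=-\frac{\Lambda''}{\Lambda'^3},\qquad(\Lambda\circ\Lambda_1)''=\Lambda''(\Lambda_1)\Lambda_1'^2+\Lambda'(\Lambda_1)\Lambda_1''.$$

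This proves the first two claims. The density $g=\Lambda'(F)f$ of $\Lambda F$ satisfies

$$\frac{|g'|}{g^2}\le\kappa^2\Big(|\Lambda''(F)|+\kappa\frac{|f'|}{f^2}\Big)\le\frac{\kappa^3(2L+1)}{F(1-F)},$$

which proves the third. □

**Proof of Lemma 3.** Fix $i$, and let $|r-q|\le u+v$. Keep the function $v$.

Where $r\le2(p+q)$, take $u'=|p-r|+u$. There both $p+r$ and $r+q$ are at most $3(p+q)$, so

$$\frac{u'^2}{p+q}\le6\frac{(p-r)^2}{p+r}+6\frac{u^2}{r+q}.$$

Elsewhere, take $u'=|p-q|$. Then $u'^2/(p+q)\le r/2\le3(p-r)^2/(p+r)$. Integrate and sum over $i$. □

**Proof of Lemma 4.** *Reduction to the unit interval.* Fix $i$. Put $R=(P+Q)/2$, $z=(p-q)/(p+q)$, and $\zeta=z\circ R^{-1}$, where $R^{-1}$ is the quantile function. Let $\bar P$ and $\bar Q$ have densities $1+\zeta$ and $1-\zeta$ on $(0,1)$.

The nondecreasing map $R^{-1}$ carries $\bar P,\bar Q$ to $P,Q$. Hence it carries $\Lambda\bar P,\Lambda\bar Q$ to $\Lambda P,\Lambda Q$. By Jensen's inequality, a measurable map preserves closeness, and it does not increase $V$. Since also $V(\bar P,\bar Q)=V(P,Q)$, it suffices to work on $(0,1)$.

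*A pointwise bound.* Put $Z(t)=\int_0^t\zeta$, so that $Z(1)=0$. The densities of $\Lambda\bar P$ and $\Lambda\bar Q$ are

$$p'=\Lambda'(t+Z)(1+\zeta),\qquad q'=\Lambda'(t-Z)(1-\zeta),$$

with the convention $\Lambda'(0)=\Lambda'(1)=1$. Thus $\min(p',q')\ge\kappa^{-1}(1-|\zeta|)$, which proves the last claim of the lemma. Also $p'+q'\ge2/\kappa$.

Let $t_*=\min(t,1-t)$. If $|Z|\le t_*/2$, the bound on $\Lambda''$ gives

$$|\Lambda'(t+Z)-\Lambda'(t-Z)|\le8\kappa L|Z|/t_*.$$

If $|Z|>t_*/2$, the same inequality holds because its left side is at most $\kappa$. Therefore

$$|p'-q'|\le2\kappa|\zeta|+8\kappa L\,H|\zeta|. \tag{7}$$

Here $Hg(t)$ is the average of $g$ over $(0,t)$ for $t\le1/2$, and over $(t,1)$ for $t>1/2$.

*The two parts.* Closeness gives $|\zeta|\le\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2\ge0$ and $\zeta_2\le1$, with

$$\int\zeta_1^2\le\frac12\int\frac{u^2}{p+q},\qquad\lambda:=\int\zeta_2\le\frac12\int v.$$

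By (7), $|p'-q'|\le u'+v'$ for

$$u'=2\kappa\zeta_1+8\kappa LH\zeta_1,\qquad v'=2\kappa\zeta_2+8\kappa LH\zeta_2.$$

Hardy's inequality, applied on each half of the interval, gives $\|H\zeta_1\|_2\le2\|\zeta_1\|_2$. Hence $\int u'^2/(p'+q')\le C_\kappa L^2\int\zeta_1^2$.

Next, $H\zeta_2\le\min(1,\lambda/t_*)$, so $\int v'\le C_\kappa L\lambda\log(e/\lambda)$. Restore the index $i$ and put $s=\sum_i\lambda_i\le\min(m,n)$. By concavity,

$$\sum_i\lambda_i\log(e/\lambda_i)\le s\log(en/s)\le2s^*\le2m^*.$$

Summing over $i$ completes the proof. □

### A.2 Properties of the tests

**Proof of Lemma 5.** Let $|\varphi|\le1$ and $g=e^{-\varphi}-1$. Then $g\le-\varphi+\frac34\varphi^2$ and $|g|\le2|\varphi|\le2$. For densities $p$ and $r$,

$$(p-r)g=(\sqrt p-\sqrt r)^2g+2\sqrt r(\sqrt p-\sqrt r)g\le18(\sqrt p-\sqrt r)^2+\frac{rg^2}{16}.$$

Consequently,

$$\log Pe^{-\varphi}\le Pg\le-R(\varphi-\varphi^2)+18\Delta(P,R).$$

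By independence, $\mathsf E\exp S_{jkl}(y^\circ)\le\exp(18\Delta(\mathbf P,\mathbf R))$ for every $\mathbf R\in\mathcal M_j$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,

$$S_{jkl}(y^\circ)\le\frac A2+18\inf_{\mathbf R\in\mathcal M_j}\Delta(\mathbf P,\mathbf R)\qquad\text{for all }j,k,l.$$

Altering $m\le l$ responses changes $S_{jkl}$ by at most $2l\|\varphi^{jkl}\|$. So every candidate specified in the lemma passes at all levels $l\ge m$. □

**Proof of Lemma 6.** The case $j=k$ is trivial, so let $j\ne k$. The data cancel in the sum of the two statistics:

$$\inf_{\mathcal M_j\times\mathcal M_k}\Gamma_m(\varphi^{jkm};\cdot,\cdot)=S_{jkm}(y)+S_{kjm}(y)-4m\|\varphi^{jkm}\|\le2A.$$

Hence $\sup_\varphi\inf\Gamma_m\le2A+1$.

I use the minimax theorem of Fan (1953). It allows one to exchange supremum and infimum if the function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in the other variable.

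Let $\nu$ be the measure on $n$ disjoint copies of $[-\infty,\infty]$ that equals $Q_i(\beta_j,F_j)+Q_i(\beta_k,F_k)$ on the $i$th copy. All members of $\mathcal M_j$ and $\mathcal M_k$ have $\nu$-densities bounded by $\kappa_0$. Replacing $\|\varphi\|$ by the essential supremum does not change the supremum over $\varphi$, because $\varphi$ can be set to zero on a null set. The set $\{|\varphi|\le1\}$ is convex and weakly compact in $L^2(\nu)$. On this set, $\Gamma_m$ is concave and weakly upper semicontinuous, and it is affine in $(\mathbf P,\mathbf Q)$. The theorem therefore gives $\mathbf R_1\in\mathcal M_j$ and $\mathbf R_2\in\mathcal M_k$ such that

$$\int(z\varphi-\varphi^2)\,dU-4m\|\varphi\|\le3A\qquad\text{for all }\|\varphi\|\le1. \tag{8}$$

Here $U$ equals $R_{1i}+R_{2i}$ on the $i$th copy and has mass $2n$, and $z=(r_{1i}-r_{2i})/(r_{1i}+r_{2i})$ on that copy.

Let $b\in[0,1]$ be the least number with $\int(|z|-b)_+\,dU\le4m$. Put $z_1=\min(|z|,b)$ and $z_2=(|z|-b)_+$. Either $b=0$ or $\int z_2\,dU=4m$. Insert $\varphi=\frac12z_1\operatorname{sgn}z$ into (8). Since $|z|z_1=z_1^2+bz_2$,

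$$3A\ge\frac14\int z_1^2\,dU+\frac b2\int z_2\,dU-2mb=\frac14\int z_1^2\,dU.$$

This proves $(12A,4m)$-closeness. The inequality $z^2\le2z_1^2+2z_2$ then gives the bound on $\Delta$.

If $A\le n$, insert $\varphi=b'\operatorname{sgn}z$ with $b'=\sqrt{A/n}$ into (8). This yields

$$2b'V(\mathbf R_1,\mathbf R_2)-2nb'^2-4mb'\le3A,$$

and so $V(\mathbf R_1,\mathbf R_2)\le2m+3\sqrt{nA}$. If $A>n$, this bound is trivial. □
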